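# The Exact Growth Order of Multi-Step Stationarity Transfer for Inexact Proximal-Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximal-gradient step with a relative residual can increase the directional-stationarity measure of the sum of a smooth convex function and a weakly convex function. Mei computed the worst one-step factor and showed that it cannot be repeated when the worst residual orientation is interior. The growth rate over many steps was left undetermined in that regime. We determine the worst $N$-step factor, for every $N$ and all parameters for which the one-step factor is finite, up to a constant that depends only on the residual tolerance. In particular, the asymptotic factor always equals the factor of a scalar quadratic example. When this factor exceeds one, all other behavior contributes only a bounded multiple over the whole run. When it equals one, the growth is polynomial, and we find its exact exponent. We also obtain the largest tolerance compatible with a prescribed long-run factor.

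## 1. Introduction

The proximal subproblem in a proximal-gradient method is often solved only until its optimality residual is at most $\eta$ times the scaled displacement. The new iterate may then be less stationary than the old one, even for a convex objective. How large can this loss become over $N$ steps?

Mei [6] studied this question for a convex $L$-smooth term, a $\rho$-weakly convex term and a stepsize $\alpha$. Let $C_N^\star$ be the worst ratio of the final to the initial stationarity measure over $N$ steps, and let $\Gamma^\star=\lim_N(C_N^\star)^{1/N}$. Mei showed that $C_1^\star$ is finite exactly when $\eta<1-\alpha\rho$, computed it, and compared it with the endpoint factor
$$
C_-=\frac{\max\{1-\eta,\ \alpha L-1+\eta\}}{1-\alpha\rho-\eta}.
$$
If $C_1^\star=C_-$, then $C_N^\star=C_-^N$ for all $N$. In the remaining *interior regime*, [6, Theorem 5.5 and Corollary 5.6] give
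$$
C_-\le\Gamma^\star\le\sqrt{C_2^\star}<C_1^\star, \tag{1.1}
$$
with no estimate of the last gap. The interior regime contains the standard convex setting $\rho=0$, $0<\eta<1-\alpha L/2$.

We prove that $\Gamma^\star=C_-$ always holds, and we identify the subexponential factor as well. For $0<\eta<1-\alpha\rho$ and all $N\ge1$, Theorem 5.1 states that
$$
C_N^\star\asymp C_-^N\,\frac{H_N^{1/2}}{\bigl(1+[1-\frac{\alpha L}2-\eta]_+H_N\bigr)^{\sqrt{1-\eta^2}/2}},
\qquad H_N=\min\Bigl\{N,\frac{C_-}{C_--1}\Bigr\}. \tag{1.2}
$$
The constants depend on $\eta$ alone, so the estimate is uniform in $N$, $\alpha$, $L$ and $\rho$. In the standard convex setting, it replaces the exponential upper bound of [6] by the exact order $N^{(1-\sqrt{1-\eta^2})/2}$.

Several earlier works treat related questions. Taylor, Hendrickx and Glineur [8] found tight rates for the subgradient norm under exact proximal-gradient steps. For gradient descent with relative errors on smooth convex functions, Vernimmen and Glineur [9] analyzed one step and bounded the best gradient norm over several steps, and Zhao [11] gave a planar one-step extremizer. On strongly convex functions, Gannot [2, Proposition 1.5 and Lemma 1.7] showed that quadratics determine the asymptotic rate of inexact gradient descent, although one step can be worse. The identity $\Gamma^\star=C_-$ is of the same kind, in a nonsmooth setting where no minimizer need exist. The exponent $\sqrt{1-\eta^2}$ was observed numerically by Barré, Taylor and Bach [1, Section 3.5.1] for a different quantity, the objective gap of an inexact proximal point method.

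Our upper bounds use two potential functions. The first yields the rate $C_-$ and is built on the inequality behind the weighted off-by-one constraint of Lessard, Recht and Packard [5]. The second yields the denominator in (1.2). It compares each iterate with the last one, as in Kim and Fessler [4], and with a moving average of earlier ones, as in Zamani and Glineur [10]. Our lower bound uses a maximum of linear functions that opens one coordinate per step, a familiar device in nonsmooth optimization (see, e.g., [3]). We combine it with a concave initial phase and an oscillating coordinate driven by the unused tolerance.

Section 2 fixes the setting. Section 3 proves the upper bounds, and Section 4 gives the constructions. Section 5 combines them to prove (1.2), and Section 6 applies the results to tolerance selection.

## 2. Problem setting and preliminaries

We use the model of [6]. Let $\zeta=f+g$ be defined on a Euclidean space. The function $f$ is convex with $L$-Lipschitz gradient, and $g$ is real-valued and $\rho$-weakly convex, meaning that $\widehat g=g+\frac\rho2\|\cdot\|^2$ is convex.

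### 2.1. Stationarity measure and inexact steps

Set
$$
\mathcal S(x)=\nabla f(x)+\partial\widehat g(x)-\rho x,\qquad \mathcal D(x)=\operatorname{dist}(0,\mathcal S(x)).
$$
By [6, Lemma 2.4], $\mathcal D(x)$ equals the directional-stationarity measure $-\min_{\|d\|\le1}\zeta'(x;d)$.

A sequence $x_0,\dots,x_N$ is *admissible* if there are $v_{k+1}\in\partial\widehat g(x_{k+1})$ such that, for $0\le k<N$,
$$
G_k=\frac{x_k-x_{k+1}}\alpha,\qquad e_k=v_{k+1}+\nabla f(x_k)-\rho x_{k+1}-G_k,\qquad \|e_k\|\le\eta\|G_k\|. \tag{2.1}
$$
By [6, Proposition 3.1], every such step satisfies
$$
\mathcal D(x_{k+1})\le\max\{1+\eta,\ \alpha L-1+\eta\}\,\|G_k\|. \tag{2.2}
$$

We also use two standard inequalities. For $v\in\partial\widehat g(x)$,
$$
g(y)\ge g(x)+\langle v-\rho x,y-x\rangle-\tfrac\rho2\|y-x\|^2. \tag{2.3}
$$
If $F$ is convex with $\lambda$-Lipschitz gradient and $\lambda>0$, then [7, Theorem 2.1.5]
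$$
\tfrac1{2\lambda}\|\nabla F(y)-\nabla F(x)\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\tfrac\lambda2\|y-x\|^2. \tag{2.4}
$$

### 2.2. Multi-step factors

Put $a=1-\alpha\rho$ and $c=1-\alpha L/2$. We assume $0\le\eta<a$ throughout.

**Definition 2.1** (Multi-step factor [6]). The factor $C_N^\star$ is the supremum of $\mathcal D(x_N)/\mathcal D(x_0)$ over all dimensions, all pairs $(f,g)$ as above, and all admissible sequences with $\mathcal D(x_0)>0$.

We use the notation
$$
b=a-\eta,\qquad \delta=[c-\eta]_+,\qquad \sigma=\sqrt{1-\eta^2},\qquad r_0=\frac{1-\eta}b,\qquad r_L=\frac{\alpha L-1+\eta}b.
$$
Then $C_-=\max\{r_0,r_L\}\ge1$. It equals $r_0$ if $\delta>0$, and $r_L$ if $\delta=0$. The quantity $H_N\ge1$ is defined in (1.2), with $H_N=N$ when $C_-=1$. The letter $K$ denotes a positive constant that depends only on $\eta$ and may change from line to line.

Replacing $(f,g,L,\rho,\alpha)$ by $(\alpha f,\alpha g,\alpha L,\alpha\rho,1)$ multiplies $G_k$, $e_k$ and $\mathcal D$ by $\alpha$ and leaves $C_N^\star$ unchanged. **We therefore take $\alpha=1$ in Sections 3 and 4 and in all proofs.**

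The following bound is from [6]. We include the short proof.

**Lemma 2.2** (Scalar examples). *For all $N\ge1$, $C_N^\star\ge C_-^N$.*

*Proof.* Let $f(t)=t+\frac\mu2t^2$ with $\mu\in\{0,L\}$, let $g(t)=-\frac\rho2t^2$, and start at $0$. The choice $G_k=\zeta'(x_k)/b$ gives $e_k=-\eta G_k$ and $\zeta'(x_{k+1})=\frac{1-\eta-\mu}{b}\zeta'(x_k)$. The multiplier is $r_0$ for $\mu=0$ and $-r_L$ for $\mu=L$. ∎

## 3. Multi-step stationarity bounds

We first prove a bound that holds for all parameters. We then sharpen it when $\delta>0$.

### 3.1. A geometric envelope

**Theorem 3.1** (Geometric envelope). *Let $r\ge C_-$ and $r>1$. Every admissible sequence satisfies*
$$
\mathcal D(x_N)\le2\,\frac{1+\eta}{1-\eta}\sqrt{\frac r{r-1}}\;r^N\,\mathcal D(x_0),\qquad
\|x_N-x_0\|\le\frac2b\,\frac r{r-1}\,r^N\,\mathcal D(x_0). \tag{3.1}
$$

*Proof.* Let $w=\nabla f(x_0)+v_0-\rho x_0$ be the least-norm element of $\mathcal S(x_0)$, where $v_0\in\partial\widehat g(x_0)$. Define
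$$
\begin{aligned}
h(x)&=\tfrac1b\bigl[\widehat g(x)-\widehat g(x_0)-\langle v_0,x-x_0\rangle\bigr],\\
F(x)&=\tfrac1{2rb}\Bigl[f(x)-f(x_0)-\langle\nabla f(x_0),x-x_0\rangle+\tfrac{rb-1+\eta}2\|x-x_0\|^2\Bigr].
\end{aligned}
$$
Since $rb\ge1-\eta$, both functions are convex and nonnegative, and they vanish at $x_0$. Since $rb\ge L-1+\eta$, the gradient of $F$ is $1$-Lipschitz. Put
$$
z_k=\nabla F(x_k),\qquad t_k=x_k-x_0-\frac{w}{b(r-1)}-2z_k,\qquad \Phi_k=F(x_k)-\tfrac12\|z_k\|^2.
$$
By (2.4), $\Phi_k\ge F(x_k-z_k)\ge0$. The potential is
$$
V_k=h(x_k)+2\Phi_k+Q(z_k,t_k),\qquad Q(z,t)=\frac1r\|z\|^2+\frac{r-1}{2r}\|t\|^2.
$$
Its initial value is $V_0=\|w\|^2/(2r(r-1)b^2)$.

Fix $k$. Write $z,t$ for $z_k,t_k$ and $z',t'$ for $z_{k+1},t_{k+1}$, and set
$$
d=-G_k=t'+2z'-t-2z,\qquad A=t'+z'-r(t+z),\qquad B=t'+2z'-rt.
$$
Let $p=(v_{k+1}-v_0)/b\in\partial h(x_{k+1})$. Substituting
$$
\nabla f(x_k)=\nabla f(x_0)+2rbz-(rb-1+\eta)(x_k-x_0)
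$$
into (2.1) gives
$$
e_k-\eta d=bp+w+b(x_{k+1}-x_0)-rb(x_k-x_0-2z)=b(p+B).
$$
The residual condition implies $\langle e_k-\eta d,d\rangle\le0$. Hence
$$
h(x_{k+1})-h(x_k)\le\langle p,d\rangle\le-\langle B,d\rangle. \tag{3.2}
$$
By (2.4), $F(x_{k+1})-F(x_k)\le\langle z',d\rangle-\frac12\|z'-z\|^2$. Equivalently,
$$
\Phi_{k+1}-\Phi_k\le\langle z',d-z'+z\rangle. \tag{3.3}
$$

These two estimates are linked by the identity
$$
\langle B,d\rangle-2\langle z',d-z'+z\rangle=Q(z',t')-r^2Q(z,t)+Q(A,B). \tag{3.4}
$$
Indeed, both sides expand to
$$
\|t'\|^2+2\|z'\|^2+2\langle t',z'\rangle-\langle(1+r)t'+2rz',t\rangle-2\langle t'+z',z\rangle+r\|t\|^2+2r\langle t,z\rangle.
$$
Adding (3.2) to twice (3.3) and using (3.4), we obtain
$$
V_{k+1}+Q(A,B)\le h(x_k)+2\Phi_k+r^2Q(z,t)\le r^2V_k. \tag{3.5}
$$
In particular, $V_k\le r^{2k}V_0$.

To bound the step, write
$$
d=\Bigl[\frac{A+z'}r+\frac{r-1}rB\Bigr]+\bigl[(r-1)t-z\bigr].
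$$
By the Cauchy–Schwarz inequality and (3.5), the squared norm of the first bracket is at most
$$
2\bigl(Q(A,B)+\tfrac1r\|z'\|^2\bigr)\le2r^2V_k.
$$
The squared norm of the second is at most $r(2r-1)Q(z,t)\le2r^2V_k$. Therefore
$$
\|G_k\|\le2\sqrt2\,r^{k+1}\sqrt{V_0}=\frac2{rb}\sqrt{\frac r{r-1}}\;r^{k+1}\|w\|.
$$
The coefficient in (2.2) is at most $\frac{1+\eta}{1-\eta}\,rb$. Taking $k=N-1$ proves the first bound in (3.1).

Finally, the Cauchy–Schwarz inequality gives
$$
\|t_N+2z_N\|^2\le\Bigl(\frac{2r}{r-1}+4r\Bigr)V_N\le\frac{2r-1}{(r-1)^2b^2}\,r^{2N}\|w\|^2.
$$
Since $2r-1\le r^2$ and $x_N-x_0=t_N+2z_N+\frac w{b(r-1)}$, the second bound follows. ∎

**Corollary 3.2** (Uniform envelope). *Every admissible sequence satisfies*
$$
\mathcal D(x_N)\le6\,\frac{1+\eta}{1-\eta}\,H_N^{1/2}C_-^N\,\mathcal D(x_0),\qquad \|x_N-x_0\|\le\frac8b\,H_NC_-^N\,\mathcal D(x_0).
$$

*Proof.* Apply Theorem 3.1 with $r=\max\{C_-,\frac{2N}{2N-1}\}$. Then $\frac r{r-1}\le2H_N$, and Bernoulli's inequality gives $r^N\le2C_-^N$. ∎

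### 3.2. A sharper bound in the descent regime

In this subsection $0<\eta<c$, so that $0<\delta\le1-\eta$. Put
$$
\lambda=2(1-\eta)=L+2\delta,\qquad M=\lceil1/\delta\rceil\le2/\delta.
$$
For an admissible sequence, write $\zeta_k=\zeta(x_k)$, $\Delta_k=\zeta_k-\zeta_{k+1}$ and $u_k=\nabla f(x_k)$.

When $\delta$ is small, the iterates can oscillate while the objective barely decreases. The following variables separate this oscillation from the rest of the motion:
$$
s_k=u_k-u_{k+1},\qquad y_k=x_k-\frac{u_k}\lambda,\qquad d_k=y_k-y_{k+1}=G_k-\frac{s_k}\lambda,\qquad p_k=G_k+e_k-\frac{s_k}2.
$$

**Lemma 3.3** (Descent and approximate subgradients). *Suppose that $\rho\le\delta/8$. For every step $k$ and every index $i$,*
$$
\Delta_k\ge(1-\eta-\rho)\|d_k\|^2+\frac{\|p_k-(1-\eta)d_k\|^2}{2\eta}+\frac{\delta-\rho}{\lambda^2}\|s_k\|^2, \tag{3.6}
$$
$$
\|d_k\|^2+\|p_k\|^2+\delta\|G_k\|^2\le K\Delta_k, \tag{3.7}
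$$
$$
\zeta_i-\zeta_{k+1}\ge\langle p_k,y_i-y_{k+1}\rangle-\rho\|y_i-y_{k+1}\|^2+\frac{\|u_i-u_{k+1}\|^2}{8\lambda}-KM\Delta_k. \tag{3.8}
$$

*Proof.* If $L>0$, then $\frac1{2L}\ge\frac1{2\lambda}+\frac\delta{\lambda^2}$. If $L=0$, then $s_k=0$. In both cases, (2.3) and the convexity and smoothness of $f$, applied at $x_{k+1}$, give
$$
\Delta_k\ge\langle G_k+e_k-s_k,G_k\rangle+\Bigl(\frac1{2\lambda}+\frac\delta{\lambda^2}\Bigr)\|s_k\|^2-\frac\rho2\|G_k\|^2.
$$
Let $\widehat e=e_k+\eta G_k=p_k-(1-\eta)d_k$. The residual condition is equivalent to $\|\widehat e\|^2\le2\eta\langle\widehat e,G_k\rangle$, so
$$
\langle G_k+e_k,G_k\rangle\ge\frac\lambda2\|G_k\|^2+\frac{\|\widehat e\|^2}{2\eta}.
$$
Moreover,
$$
\frac\lambda2\|G_k\|^2-\langle s_k,G_k\rangle+\frac{\|s_k\|^2}{2\lambda}=(1-\eta)\|d_k\|^2,\qquad \frac12\|G_k\|^2\le\|d_k\|^2+\frac{\|s_k\|^2}{\lambda^2}.
$$
These relations prove (3.6). Inequality (3.7) follows because $\rho\le\delta/8\le(1-\eta)/8$.

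For (3.8), let $s=u_i-u_{k+1}$. By convexity and (2.4),
$$
\begin{aligned}
f(x_i)-f(x_{k+1})&\ge\langle u_{k+1},x_i-x_{k+1}\rangle+\tfrac1{2\lambda}\|s\|^2,\\
f(x_i)-f(x_{k+1})&\ge\langle u_k,x_i-x_{k+1}\rangle-\tfrac\lambda2\|G_k\|^2.
\end{aligned}
$$
Average these inequalities and add (2.3). Since $p_k=v_{k+1}-\rho x_{k+1}+\frac12(u_k+u_{k+1})$, the result is
$$
\zeta_i-\zeta_{k+1}\ge\langle p_k,x_i-x_{k+1}\rangle-\frac\rho2\|x_i-x_{k+1}\|^2+\frac{\|s\|^2}{4\lambda}-\frac\lambda4\|G_k\|^2.
$$
We have $x_i-x_{k+1}=y_i-y_{k+1}+s/\lambda$ and $\rho\le\lambda/16$. Hence
$$
\frac{\langle p_k,s\rangle}\lambda\ge-\frac{\|s\|^2}{16\lambda}-\frac4\lambda\|p_k\|^2,\qquad
\frac\rho2\|x_i-x_{k+1}\|^2\le\rho\|y_i-y_{k+1}\|^2+\frac{\|s\|^2}{16\lambda}.
$$
Substituting these estimates and using (3.7) proves (3.8). ∎

The next lemma shows that the last $M$ steps account for a polynomially small share of the total decrease.

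**Lemma 3.4** (Decrease in the final window). *There is $\varepsilon_0\in(0,1/8]$, depending only on $\eta$, with the following property. If $n\ge M$ and $\rho n\le\varepsilon_0$, then every admissible $n$-step sequence satisfies*
$$
\zeta_{n-M}-\zeta_n\le K(M/n)^\sigma(\zeta_0-\zeta_n).
$$

*Proof.* The hypotheses give $\rho\le\delta/8$, so Lemma 3.3 applies. Its conclusions involve only differences of the $y_k$ and of the $\zeta_k$. We may thus translate these quantities so that $y_n=0$ and $\zeta_n=0$. By (3.7), the $\zeta_k$ are nonincreasing and nonnegative, and
$$
\|y_k\|^2\le K(n-k)\zeta_k. \tag{3.9}
$$
Put $\varphi_k=\zeta_k+\rho\|y_k\|^2$. Then $\zeta_k\le\varphi_k\le K\zeta_k$, and (3.8) gives
$$
\varphi_i-\varphi_{k+1}\ge\langle p_k+2\rho y_{k+1},\,y_i-y_{k+1}\rangle-KM\Delta_k. \tag{3.10}
$$

*Step 1: the time scale.* Let $\Lambda$ and $R$ be positive integers, to be chosen in terms of $\eta$. If $n\le RM$, the claim holds with constant $R^\sigma$. Otherwise, let $j$ maximize $\zeta_k/(n-k)^\sigma$ over $0\le k\le n-RM$, and call the maximum $U$. For $0\le k\le j$, set
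$$
\tau_k=\Lambda(n-j)+j-k,\qquad l_k=\sqrt{M\tau_k},\qquad \epsilon_k=\sqrt{M/\tau_k}+\rho\tau_k.
$$
Then $\max\{RM,n-k\}\le\tau_k\le\Lambda n$. With $\epsilon_*=R^{-1/2}+\Lambda\varepsilon_0$, it follows that
$$
\zeta_k\le U\tau_k^\sigma,\qquad \epsilon_k\le\epsilon_*,\qquad \sum_{k<j}\frac{\epsilon_k}{\tau_k}\le2\epsilon_*. \tag{3.11}
$$
We will choose $\Lambda$ first, and then $R$ and $\varepsilon_0$ so that $\epsilon_*\le1$ is as small as needed. Until that choice is made in Step 5, the constants $K$ do not depend on $\Lambda$, $R$ or $\varepsilon_0$.

*Step 2: the potential.* Define moving averages by $(\bar y_0,\bar\varphi_0)=(y_0,\varphi_0)$ and
$$
(\bar y_{k+1},\bar\varphi_{k+1})=\frac{l_{k+1}(\bar y_k,\bar\varphi_k)+(y_{k+1},\varphi_{k+1})}{l_{k+1}+1}.
$$
Put
$$
m_k=\frac{\bar y_k-y_k}{l_k},\qquad \widehat y_k=\bar y_k+\frac{1-\eta}\sigma\, l_km_k.
$$
Then $m_0=0$ and
$$
\bar y_k-\bar y_{k+1}=m_{k+1},\qquad (l_{k+1}+1)m_{k+1}=\bar y_k-y_{k+1}=l_km_k+d_k. \tag{3.12}
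$$
With $\chi=\eta/(1+\sigma)\in(0,1)$, define
$$
W_k=\tau_k^{-\sigma}\Bigl[\chi\zeta_k+(1-\chi)\bar\varphi_k+\frac{\sigma(1-\chi)}2\,l_k\|m_k\|^2-\frac{\sigma^2}{2}\,\frac{\|\widehat y_k\|^2}{\tau_k}\Bigr].
$$

*Step 3: one step of the potential.* Fix $k<j$ and abbreviate
$$
\tau=\tau_k,\qquad p=p_k,\qquad m=m_{k+1},\qquad \xi=d_k-m,\qquad Y=y_{k+1}/\tau.
$$
Let $E_k=\Delta_k+\|m\|^2+\|Y\|^2$. By (3.7), each of $p,d_k,m,\xi,Y$ has squared norm at most $KE_k$. We write $S\succeq S'$ if $S\ge S'-K\epsilon_kE_k$.

Each of the numbers $1/\tau$, $M/\tau$, $l_{k+1}/\tau$, $M/l_{k+1}$ and $\rho\tau$ is at most $K\epsilon_k$. The number $\nu=(\tau/(\tau-1))^\sigma$ satisfies
$$
0\le\nu-1\le\frac1{\tau-1},\qquad \Bigl|\nu-1-\frac\sigma\tau\Bigr|\le\frac K{\tau^2}.
$$
We estimate the four parts of $\tau^\sigma(W_k-W_{k+1})$ in turn.

First, (3.10) with $i=n$ gives $-(\nu-1)\varphi_{k+1}\succeq-\sigma\langle p,Y\rangle$. Since $\zeta_{k+1}\le\varphi_{k+1}$,
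$$
\zeta_k-\nu\zeta_{k+1}\succeq\Delta_k-\sigma\langle p,Y\rangle. \tag{3.13}
$$

Second, $(\bar y_k,\bar\varphi_k)$ is a convex combination of the pairs $(y_i,\varphi_i)$. Averaging (3.10) and using (3.12) gives
$$
\bar\varphi_k-\varphi_{k+1}\ge(l_{k+1}+1)\langle p+2\rho\tau Y,m\rangle-KM\Delta_k.
$$
Also $(\nu-1)l_{k+1}\le\sqrt{M/\tau_{k+1}}\le\min\{1,K\epsilon_k\}$. Therefore
$$
\bar\varphi_k-\nu\bar\varphi_{k+1}=\frac{1-(\nu-1)l_{k+1}}{l_{k+1}+1}(\bar\varphi_k-\varphi_{k+1})-(\nu-1)\varphi_{k+1}\succeq\langle p,m-\sigma Y\rangle. \tag{3.14}
$$

Third, (3.12) gives $l_km_k=l_{k+1}m-\xi$. Since $|l_{k+1}/l_k-1|\le1/\tau$,
$$
l_k\|m_k\|^2-\nu l_{k+1}\|m\|^2\ge l_{k+1}\Bigl(\frac{l_{k+1}}{l_k}-\nu\Bigr)\|m\|^2-2\frac{l_{k+1}}{l_k}\langle m,\xi\rangle\succeq-2\langle m,\xi\rangle. \tag{3.15}
$$

Fourth, we have
$$
\widehat y_k-\widehat y_{k+1}=m-\tfrac{1-\eta}\sigma\xi,\qquad
\Bigl\|\frac{\widehat y_{k+1}}\tau-Y\Bigr\|\le K\epsilon_k\|m\|,\qquad
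\Bigl|\frac\nu{\tau-1}-\frac1\tau-\frac{1+\sigma}{\tau^2}\Bigr|\le\frac K{\tau^3}.
$$
Expanding $\|\widehat y_k\|^2$ about $\widehat y_{k+1}$ yields
$$
\frac{\nu\|\widehat y_{k+1}\|^2}{\tau-1}-\frac{\|\widehat y_k\|^2}\tau\succeq(1+\sigma)\|Y\|^2-2\bigl\langle Y,m-\tfrac{1-\eta}\sigma\xi\bigr\rangle. \tag{3.16}
$$

Let $q=(1-\chi)m-\sigma Y$. With the weights $\chi$ and $1-\chi$, the right sides of (3.13) and (3.14) sum to $\chi\Delta_k+\langle p,q\rangle$. Apply (3.6) and complete the square in $p-(1-\eta)d_k$, using $\eta/\chi=1+\sigma$. This gives
$$
\chi\Delta_k+\langle p,q\rangle\succeq(1-\eta)\bigl(\chi\|d_k\|^2+\langle d_k,q\rangle\bigr)-\frac{1+\sigma}2\|q\|^2.
$$
The relations $(1+\sigma)\chi=\eta$ and $\eta\chi=1-\sigma$ imply
$$
(1-\eta)(1+\chi)=\sigma(1-\chi),\qquad (1+\sigma)(1-\chi)^2=2(1-\eta).
$$
Substituting $d_k=m+\xi$, the last lower bound therefore equals
$$
(1-\eta)\chi\|\xi\|^2+\sigma(1-\chi)\langle m,\xi\rangle+\sigma^2\bigl\langle Y,m-\tfrac{1-\eta}\sigma\xi\bigr\rangle-\frac{\sigma^2(1+\sigma)}2\|Y\|^2.
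$$
Its last three terms cancel the right sides of (3.15) and (3.16), taken with their weights $\sigma(1-\chi)/2$ and $\sigma^2/2$. Its first term is nonnegative. Hence
$$
W_k-W_{k+1}\ge-K\omega_kE_k,\qquad\text{where }\omega_k=\tau_k^{-\sigma}\epsilon_k. \tag{3.17}
$$

*Step 4: summing the errors.* The weight $\omega_k$ is a nonnegative combination of two powers of $\tau_k$ with exponents in $[-\frac32,1]$. Thus $|\omega_k-\omega_{k-1}|\le K\min\{\omega_k,\omega_{k-1}\}/\tau_k$. Summation by parts, (3.9) and (3.11) give
$$
\sum_{k<j}\omega_k\Bigl(\Delta_k+\frac{\|y_{k+1}\|^2}{\tau_k^2}\Bigr)\le\omega_0\zeta_0+K\sum_{k<j}\frac{\omega_k\zeta_k}{\tau_k}\le K\epsilon_*U.
$$
By (3.12) and the Cauchy–Schwarz inequality,
$$
(l_{k+1}+1)\|m_{k+1}\|^2\le\frac{l_k^2}{l_{k+1}}\|m_k\|^2+\|d_k\|^2. \tag{3.18}
$$
For $1\le k<j$ and small $\epsilon_*$, we have
$$
\omega_k\frac{l_k^2}{l_{k+1}}\le\omega_{k-1}l_k\Bigl(1+\frac K{\tau_k}\Bigr)\le\omega_{k-1}\Bigl(l_k+\frac12\Bigr).
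$$
Multiply (3.18) by $\omega_k$ and sum over $k<j$. Since $m_0=0$, telescoping gives
$$
\tfrac12\sum_{k<j}\omega_k\|m_{k+1}\|^2\le\sum_{k<j}\omega_k\|d_k\|^2\le K\epsilon_*U.
$$
Summing (3.17) now shows that $W_0\ge W_j-K\epsilon_*U$.

*Step 5: the endpoints.* Since $m_0=0$ and $\tau_0\ge n$, we have $W_0\le Kn^{-\sigma}\zeta_0$. At the other end,
$$
\bar\varphi_j\ge\min_{i\le j}\varphi_i\ge\zeta_j,\qquad \|\widehat y_j\|^2\le2\|y_j\|^2+Kl_j^2\|m_j\|^2.
$$
Together with (3.9) and $\tau_j=\Lambda(n-j)$, this gives
$$
\tau_j^\sigma W_j\ge\Bigl(1-\frac K\Lambda\Bigr)\zeta_j+\Bigl(\frac{\sigma(1-\chi)}2-K\epsilon_*\Bigr)l_j\|m_j\|^2.
$$
Choose $\Lambda$ so that the first coefficient is at least $\frac12$. For small $\epsilon_*$ the second is nonnegative, so $W_j\ge\frac12\Lambda^{-\sigma}U$.

Now choose $R$ and $\varepsilon_0$ so that all these smallness conditions hold and the error $K\epsilon_*U$ of Step 4 is at most $\frac14\Lambda^{-\sigma}U$. Then $U\le Kn^{-\sigma}\zeta_0$, and
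$$
\zeta_{n-M}\le\zeta_{n-RM}\le(RM)^\sigma U\le K(M/n)^\sigma\zeta_0. \qquad ∎
$$

**Theorem 3.5** (Stationarity at the end of a window). *If $\delta n\ge1$ and $\rho n\le\varepsilon_0$, then every admissible $n$-step sequence satisfies*
$$
\mathcal D(x_n)^2\le K(\delta n)^{-\sigma}\bigl(\zeta(x_0)-\zeta(x_n)\bigr).
$$

*Proof.* We have $n\ge M$. Let $\Theta=\zeta_{n-M}-\zeta_n$, and choose $k\in\{n-M,\dots,n-1\}$ with $\Delta_k\le\Theta/M$. For $i\in\{n-1,n\}$, (3.7) gives
$$
\|p_k\|^2\le K\Theta/M,\qquad \|y_i-y_{k+1}\|^2\le KM\Theta,\qquad \zeta_i-\zeta_{k+1}\le\Theta.
$$
Since $\rho M\le1$, (3.8) implies $\|u_i-u_{k+1}\|^2\le K\Theta$ for both values of $i$. Hence $\|s_{n-1}\|^2\le K\Theta$.

Also $\|p_{n-1}\|^2\le K\Theta$ by (3.7), and $p_{n-1}-\frac12s_{n-1}\in\mathcal S(x_n)$. Thus $\mathcal D(x_n)^2\le K\Theta$. Lemma 3.4 and $M\le2/\delta$ complete the proof. ∎

## 4. Tightness constructions

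Define the *unused tolerance* of a step by
$$
\Sigma_k=\eta^2\|G_k\|^2-\|e_k\|^2.
$$
The residual condition is $\Sigma_k\ge0$. Note that when $f=0$, the residual $e_k$ may be any element of $\mathcal S(x_{k+1})-G_k$.

Our first construction spends the unused tolerance on an additional coordinate.

**Lemma 4.1** (Oscillating coordinate). *Suppose that $r_L\ge0$. Every admissible sequence for a pair $(0,g)$ with $\mathcal D(x_0)>0$ satisfies*
$$
(C_N^\star)^2\,\mathcal D(x_0)^2\ge\mathcal D(x_N)^2+\frac b{a+\eta}\sum_{k=0}^{N-1}r_L^{2(N-k)}\Sigma_k.
$$

*Proof.* Add a scalar variable $t$ and consider the pair $\bigl(\frac L2t^2,\ g(x)-\frac\rho2t^2\bigr)$. Keep the points $x_k$ and start from $t_0=0$. Let $\omega_k=(L-\rho)t_k$ be the derivative of the new objective in $t$, and set
$$
\mu_k^2=\frac b{a+\eta}\Sigma_k,\qquad \Omega_k=\sqrt{\omega_k^2+\mu_k^2},\qquad t_{k+1}=t_k-\operatorname{sign}(\omega_k)\frac{\Omega_k}b,
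$$
with $\operatorname{sign}(0)=1$.

The new component of the residual is $\omega_k-a(t_k-t_{k+1})$. Its absolute value is $\eta\Omega_k/b+(\Omega_k-|\omega_k|)$. Both $\Omega_k(\Omega_k-|\omega_k|)$ and $(\Omega_k-|\omega_k|)^2$ are at most $\mu_k^2$. The square of this component is therefore at most
$$
\frac{\eta^2\Omega_k^2}{b^2}+\Bigl(\frac{2\eta}b+1\Bigr)\mu_k^2=\eta^2(t_k-t_{k+1})^2+\Sigma_k.
$$
Hence the extended sequence is admissible.

Since $(L-\rho)/b=1+r_L$, we have $|\omega_{k+1}|=(1+r_L)\Omega_k-|\omega_k|\ge r_L\Omega_k$. Thus $\omega_{k+1}^2\ge r_L^2(\omega_k^2+\mu_k^2)$. The squared stationarity measure of the extended problem is $\mathcal D(x_k)^2+\omega_k^2$, and $\omega_0=0$. The claim follows by iteration. ∎

The second construction has three phases. The stationarity measure grows geometrically on a concave piece, and then polynomially on a polyhedral piece. In the last phase it stays constant, which leaves tolerance for Lemma 4.1.

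**Proposition 4.2** (Polyhedral construction). *Suppose that $0<\eta<c$, and let $1\le m\le n\le N$ be integers. There is an admissible $N$-step sequence for a pair $(0,g)$ such that $\mathcal D(x_0)>0$,*
$$
\frac{\mathcal D(x_N)^2}{\mathcal D(x_0)^2}=C_-^{2(N-n+1)}\Bigl(\frac{n+2}{m+2}\Bigr)^{1-\sigma},
$$
*and $\Sigma_{N-i}\ge\eta^2(1-\exp(-\sigma))\,\mathcal D(x_N)^2$ for $1\le i\le m/2$.*

*Proof.* Let $\mathbf b_1,\dots,\mathbf b_n$ be orthonormal. Put $P_{n+1}=0$, and for $1\le i\le n$ put
$$
P_i=(\max\{i,m\}+2)^{\sigma-1},\qquad p_i=\sum_{j=i}^n\sqrt{P_j-P_{j+1}}\;\mathbf b_j.
$$
Then $\|p_i\|^2=P_i$. Define
$$
\bar p_n=p_n,\qquad \bar p_i=\Bigl(1-\frac\sigma i\Bigr)\bar p_{i+1}+\frac\sigma i\,p_i\quad(1\le i<n),\qquad y_i=\frac i{\sigma^2}\,\bar p_i,
$$
and
$$
g(x)=\max_{1\le i\le n}\langle p_i,x\rangle-\frac\rho2\bigl[\langle x-y_n,\mathbf b_n\rangle\bigr]_+^2.
$$
This function is $\rho$-weakly convex.

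The coordinates of $y_i$ are nonnegative, and those with index below $i$ vanish. Hence the $i$th linear piece is active at $y_i$. The concave term has zero gradient there, because $\langle y_i,\mathbf b_n\rangle=i\sqrt{P_n}/\sigma^2\le\langle y_n,\mathbf b_n\rangle$. Thus $p_i\in\mathcal S(y_i)$.

The $m$th coordinate of $y_1$ is positive, so the pieces with index above $m$ are inactive at $y_1$. Since $p_1=\dots=p_m$, we get $\mathcal D(y_1)^2=P_m$.

*The last $n-1$ steps.* These steps run through $y_n,y_{n-1},\dots,y_1$. Step $N-i$ goes from $y_{i+1}$ to $y_i$, with $G=y_{i+1}-y_i$ and residual $p_i-G$. The definitions give
$$
\sigma^2G-p_i=(1+\sigma)(\bar p_{i+1}-p_i).
$$
Put $R_i=\|p_i-\bar p_{i+1}\|^2$ for $i<n$, and $R_n=0$. Expanding the squares yields
$$
\sigma^2\Sigma_{N-i}=\eta^2\|p_i\|^2-\|\sigma^2G-p_i\|^2=\eta^2P_i-(1+\sigma)^2R_i. \tag{4.1}
$$
These steps are therefore admissible if $R_i\le\chi^2P_i$ for all $i$, where $\chi=\eta/(1+\sigma)$.

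We prove this by downward induction from $i=n$. For $2\le i\le n$, the vector $p_{i-1}-p_i$ is orthogonal to $p_i-\bar p_i$, so
$$
R_{i-1}=P_{i-1}-P_i+\Bigl(1-\frac\sigma i\Bigr)^2R_i. \tag{4.2}
$$
Since $\frac{\chi^2}{1-\chi^2}=\frac{1-\sigma}{2\sigma}$, the induction step follows from
$$
\frac{P_{i-1}}{P_i}-1\le\Bigl(1+\frac1{i+1}\Bigr)^{1-\sigma}-1\le\frac{1-\sigma}{i+1}\le(1-\sigma)\Bigl(\frac1i-\frac\sigma{2i^2}\Bigr)=\frac{\chi^2}{1-\chi^2}\Bigl[1-\Bigl(1-\frac\sigma i\Bigr)^2\Bigr].
$$
For $i\le m/2$, (4.2) also gives
$$
R_i\le(1-\sigma/m)^{2(m-i)}R_m\le\exp(-\sigma)\chi^2P_m.
$$
By (4.1), this proves the stated bound on $\Sigma_{N-i}$.

*The first $N-n+1$ steps.* Put
$$
z_0=y_n,\qquad z_{h+1}=z_h+\frac{C_-^{-h}}{1-\eta}\,p_n.
$$
Here $C_-=r_0$, so $1-C_-^{-1}=\rho/(1-\eta)$ and $\rho(z_h-y_n)=(1-C_-^{-h})p_n$.

Each $z_h$ lies on the $\mathbf b_n$-axis, where all linear pieces are active. Hence $C_-^{-h}p_n\in\mathcal S(z_h)$. Every element of $\mathcal S(z_h)$ has the same $n$th coordinate as this one, so $\mathcal D(z_h)=C_-^{-h}\sqrt{P_n}$.

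The step from $z_{h+1}$ to $z_h$ has $G=C_-^{-h}p_n/(1-\eta)$ and residual $C_-^{-h}p_n-G=-\eta G$, so it is admissible. Starting at $x_0=z_{N-n+1}$ gives the stated ratio. ∎

## 5. Exact growth order of the multi-step factor

We now show that the bounds of Section 3 and the constructions of Section 4 match.

**Theorem 5.1** (Exact growth order). *For every $\eta\in(0,1)$ there is a constant $K_\eta$ with the following property. For all $\alpha>0$ and $L,\rho\ge0$ with $\eta<1-\alpha\rho$, and for all $N\ge1$,*
$$
K_\eta^{-1}\,\Psi_N\le C_N^\star\le K_\eta\,\Psi_N,\qquad\text{where}\qquad \Psi_N=\frac{C_-^N\,H_N^{1/2}}{(1+\delta H_N)^{\sigma/2}}.
$$

*Proof.* Write $H=H_N$.

*Upper bound.* If $\delta H\le2/\varepsilon_0$, the bound follows from Corollary 3.2.

Otherwise $\delta>0$, so $C_-=r_0$ and $\rho H\le1-\eta$. Let $n=\lfloor\varepsilon_0H\rfloor\le N$. Then $n\ge\varepsilon_0H/2\ge1/\delta$ and $\rho n\le\varepsilon_0$. In particular $\rho\le\delta/8$. It follows that $b\ge(1-\eta)/2$ and, by (3.7), that the objective is nonincreasing along the whole sequence. Theorem 3.5, applied to the last $n$ steps, gives
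$$
\mathcal D(x_N)^2\le K(\delta H)^{-\sigma}\bigl(\zeta(x_0)-\zeta(x_N)\bigr).
$$
By (2.3), the convexity of $f$, Corollary 3.2 and $\rho H\le1$,
$$
\zeta(x_0)-\zeta(x_N)\le\mathcal D(x_0)\|x_N-x_0\|+\frac\rho2\|x_N-x_0\|^2\le KHC_-^{2N}\,\mathcal D(x_0)^2.
$$
Since $\delta H\ge1$, these two estimates prove the upper bound.

*Lower bound.* If $H\le2$, the bound follows from Lemma 2.2, so assume $H>2$. Then $C_-<2$, which gives $b>(1-\eta)/2$ and $b/(a+\eta)\ge(1-\eta)/4$. Let $n=\lceil H/2\rceil\le N$. Since $C_-^{-1}\ge1-1/H$, Bernoulli's inequality gives
$$
C_-^{-k}\ge\tfrac12\qquad(0\le k\le n-1). \tag{5.1}
$$

Suppose first that $\delta=0$, so that $r_L=C_-$. Apply Lemma 4.1 to $g(x)=x$ on the real line, with $G_k=1$, $e_k=0$ and $\Sigma_k=\eta^2$. By (5.1),
$$
(C_N^\star)^2\ge K^{-1}\sum_{k=0}^{n-1}C_-^{2(N-k)}\ge K^{-1}HC_-^{2N}=K^{-1}\Psi_N^2.
$$

Now suppose that $\delta>0$. Take the sequence of Proposition 4.2 with
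$$
m=\min\Bigl\{n,\ \max\Bigl\{1,\Bigl\lfloor\frac{1-\eta}{4\delta}\Bigr\rfloor\Bigr\}\Bigr\}\ge K^{-1}\frac H{1+\delta H}.
$$
We claim that
$$
(C_N^\star)^2\ge K^{-1}m\,\frac{\mathcal D(x_N)^2}{\mathcal D(x_0)^2}.
$$
This is immediate if $m=1$. If $m\ge2$, then $m\le(1-\eta)/(4\delta)$, and so
$$
r_L=\frac{1-\eta-2\delta}b\ge1-\frac1{2m}.
$$
Hence $r_L^{2i}\ge\frac12$ for $1\le i\le m/2$. The claim follows from Lemma 4.1 and the bound on $\Sigma_{N-i}$ in Proposition 4.2.

Combining the claim with Proposition 4.2 and (5.1), we obtain
$$
(C_N^\star)^2\ge K^{-1}C_-^{2N}\,m^\sigma n^{1-\sigma}\ge K^{-1}\Psi_N^2. \qquad ∎
$$

The first consequence is that the leftmost inequality in (1.1) is always an equality.

**Corollary 5.2** (Exact asymptotic factor). *For all $0\le\eta<1-\alpha\rho$,*
$$
\Gamma^\star=C_-=\frac{\max\{1-\eta,\ \alpha L-1+\eta\}}{1-\alpha\rho-\eta}.
$$
*For fixed parameters with $\eta>0$, exactly one of the following cases occurs.*

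*(i) If $\rho>0$ or $\eta>1-\alpha L/2$, then $C_->1$ and*
$$
1\le\frac{C_N^\star}{C_-^N}\le2\,\frac{1+\eta}{1-\eta}\sqrt{\frac{C_-}{C_--1}}\qquad\text{for all }N\ge1.
$$

*(ii) If $\rho=0$ and $\eta=1-\alpha L/2$, then $C_N^\star\asymp N^{1/2}$.*

*(iii) If $\rho=0$ and $\eta<1-\alpha L/2$, then $C_N^\star\asymp N^{(1-\sqrt{1-\eta^2})/2}$.*

*Proof.* The value of $\Gamma^\star$ follows from Lemma 2.2, Corollary 3.2 and $H_N\le N$. We have $C_-=1$ exactly when $\rho=0$ and $\eta\le c$. Part (i) follows from Lemma 2.2 and Theorem 3.1 with $r=C_-$. Parts (ii) and (iii) are Theorem 5.1 with $H_N=N$. ∎

For example, take $\alpha L=1$, $\alpha\rho=0.2$ and $\eta=0.5$. The formula of [6, Theorem 4.4] gives $C_1^\star\approx2.07$, whereas part (i) gives $(5/3)^N\le C_N^\star\le9.5\,(5/3)^N$.

Because Theorem 5.1 is uniform, it also describes the transitions between the three cases. If $\rho=0$ and $\delta>0$ is small, the growth changes from the law (ii) to the law (iii) after about $1/\delta$ steps. If $\alpha L$ and $\eta\in(0,c)$ are fixed, then $\sup_NC_N^\star/C_-^N$ has exact order $(\alpha\rho)^{-(1-\sigma)/2}$ as $\rho\downarrow0$.

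## 6. Tolerance selection

Mei [6, Corollary 6.1] found the largest tolerance that keeps every one-step ratio below a given $\gamma$. If only the long-run factor has to be at most $\gamma$, the answer is simpler and can be much larger.

**Corollary 6.1** (Largest long-run tolerance). *Let $\gamma>1$ and $0\le\eta<a$. Then $\sup_N\gamma^{-N}C_N^\star<\infty$ if and only if*
$$
\eta\le\min\Bigl\{\frac{\gamma a-1}{\gamma-1},\ \frac{\gamma a+1-\alpha L}{\gamma+1}\Bigr\}.
$$
*In that case the supremum is at most $2\frac{1+\eta}{1-\eta}\sqrt{\gamma/(\gamma-1)}$.*

*Proof.* The two conditions on $\eta$ are equivalent to $r_0\le\gamma$ and $r_L\le\gamma$. Together they say that $C_-\le\gamma$. Necessity follows from Lemma 2.2. Sufficiency and the bound follow from Theorem 3.1 with $r=\gamma$. ∎

For $\alpha L=1$, $\rho=0$ and $\gamma=1.01$, the one-step rule allows $\eta$ up to about $0.099$. Corollary 6.1 allows $\eta$ up to about $0.502$.

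## 7. Conclusion

We determined the worst $N$-step stationarity-transfer factor of the inexact proximal-gradient method up to a constant depending only on the tolerance. Its exponential rate is exactly the endpoint factor $C_-$, including in the interior regime. The remaining factor grows at most like $\sqrt N$ and saturates after about $C_-/(C_--1)$ steps.

We do not obtain the exact value of $C_N^\star$ for $N\ge2$ in the interior regime. In addition, the construction of Proposition 4.2 uses a dimension that grows with $H_N$, so the subexponential factor for $\delta>0$ may be smaller in a fixed dimension. The value of $\Gamma^\star$ is the same in every dimension, because scalar examples attain it.
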